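\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EM}{\mathcal{L}_{emp}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Bounding Operator Equivariance by Data Symmetry:\\ A Short Proof via Grid Shifts for Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant networks are used in image restoration on the premise that symmetric data call for an equivariant solution. Tan, Xie, Xu, and Meng made this premise quantitative. If a dataset is symmetric up to an error $\varepsilon$ and is sampled with mesh size $h$, then the optimal discrete restoration operator has mean squared equivariance error at most $Ch^2+\hat C\varepsilon$. Most of their proof consists of separate quadrature estimates, including a bounded-variation and Peano-kernel analysis of the nonsmooth regularizer. We replace all of these with one elementary argument: shift the sampling grid, and examine the shift that makes the sampled mean largest. The resulting proof is self-contained and has two lemmas. It covers the full class of nonsmooth, nonconvex regularizers in the original theorem, keeps the explicit constant $C$, and halves $\hat C$. The continuous equivariance bound and the empirical risk bound are recovered as well.
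\end{abstract}

\section{Introduction}\label{sec:intro}

Image restoration seeks a clean image from a blurred, noisy, or downsampled observation. Since the observation does not determine the answer, prior knowledge must be supplied, and geometric symmetry is among the most widely used priors. Equivariant networks \cite{cohen} build it into the architecture.

Whether this is justified can be asked of the underlying inverse problem. Given degraded images $\hat Y=(\hat Y_1,\dots,\hat Y_N)$, consider the restoration operator
\begin{equation}\label{eq:model}
\tilde\Phi(\hat Y)\in\operatorname*{arg\,min}_{Y\in\tilde\Omega_\varepsilon}\ \sum_{n=1}^N\Big(\min_K\|\hat Y_n-D(K*Y_n)\|_F^2+\tilde R(Y_n)\Big),
\end{equation}
where $K$ is a blur kernel, $D$ is downsampling, $\tilde R$ is a regularizer, and $\tilde\Omega_\varepsilon$ consists of the datasets that are symmetric up to an error $\varepsilon$. The question is how nearly $\tilde\Phi$ commutes with the transformations.

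Celledoni et al.\ \cite{celledoni} showed by a change of variables that an exactly invariant regularizer has an equivariant proximal operator. The loss of equivariance caused by sampling was estimated for convolution layers in \cite{xie} and for proximal networks in \cite{fu}. Recently, Tan, Xie, Xu, and Meng \cite{tan} introduced \eqref{eq:model} and treated inexact symmetry and sampling together. Their main result \cite[Theorem 3.6]{tan} bounds the mean squared equivariance error of $\tilde\Phi$ by $Ch^2+\hat C\varepsilon$, where $h$ is the mesh size.

Their proof, the only one we know, rests on nine lemmas\footnote{Lemmas 3.1, 3.2, 3.4, 3.5, D.1, D.2, and F.1--F.3 of \cite{tan}.} and owes its length to three things. (I)~Quadrature for smooth integrands is developed by linear interpolation, one coordinate at a time. (II)~That estimate does not apply to the regularizer, whose penalty may have corners. A second one is therefore developed from the total variation of derivatives along lines, distributional second derivatives, and a Peano kernel. (III)~Auxiliary optimization problems are carried along, namely the optimal kernel as a function of the images and a semi-discrete objective.

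Our proof rests on the following observation. The sampled mean of a periodic integrand is itself a periodic function of the position of the grid, with period $h$, and its average is the exact mean. Suppose that the integrand is touched from below at every point by a paraboloid of fixed curvature. Then so is the sampled mean, and at its maximum the paraboloid must have slope zero. Every position of the grid is within $h/\sqrt2$ of a maximum, so the sampled mean varies by only $O(h^2)$. This argument does not distinguish smooth points from convex corners.

Our contributions are the following.
\begin{itemize}
\item \textbf{One Estimate for All Discretization Errors.} Lemma~\ref{lem:shift} treats the convolutions, the data fidelity, the nonsmooth regularizer, and the pixel norm. It replaces both (I) and (II).
\item \textbf{A Short Proof at Full Strength.} We prove the continuous and discrete equivariance bounds (Theorems~\ref{thm:cont} and~\ref{thm:main}) without the auxiliary problems in (III). No hypothesis is added, no constant is enlarged, and the coefficient of $\varepsilon$ is halved in both.
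\end{itemize}

Several ingredients are borrowed. We keep the outer plan of \cite{tan}, which compares each discrete minimizer with a continuous one through quadratic growth, a standard device in perturbation analysis \cite{bonnans}. Removing the corners of the penalty with a piecewise linear function also comes from \cite[Appendix E]{tan}, where the weak convexity of the resulting terms is used to bound a total variation. That a convex Lipschitz function of a smooth map has supporting paraboloids is well known \cite[Lemma 4.2]{dp}. Averaging a lattice rule over shifts goes back to Cranley and Patterson \cite{cp}, and its error as a function of the shift is studied in \cite{lmt}. What we add is the use of the maximizing shift, and the reduction of the whole discretization analysis to that step.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:eq} proves the equivariance bounds, and Section~\ref{sec:risk} deduces the risk bound. The two lemmas are proved in the appendices.

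\section{Mathematical Modeling}\label{sec:model}

This section restates the setting of \cite[Sections 2--3 and Appendix A]{tan}, writing integrals and sums as means. Vectors carry the Euclidean norm $|\cdot|$, Hessians carry the operator norm, and $\|\cdot\|_\infty$ is the supremum of the relevant norm over $\R^2$.

\subsection{Images, Kernels, and Regularizer}

For a square $W$ tiled by square cells of side $\tau$, the \emph{$\tau$-grid} of $W$ is the set of cell centers. We write $\av{f}_W$ for the mean of $f$ over $W$, and $\av{f}_{W,\tau}$ for its mean over the $\tau$-grid.

Fix radii $D_r,D_k,D_R>0$ and a downsampling factor $s>0$. Let $Q,Q_k,Q_R$ be the closed axis-parallel squares centered at the origin with areas
\[
a=4(D_r+D_k)^2,\qquad a_k=4D_k^2,\qquad a_R=4(D_r+D_R)^2 .
\]
The mesh size $h$ is such that cells of side $h$ tile all three squares and cells of side $sh$ tile $Q$. The $h$-grid of $Q$ has $m_r\times m_r$ points.

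Images $r$, blur kernels $k$, and the fixed regularization kernel $k^R$ are $C^2$ functions on $\R^2$ that vanish for $|x|\ge D_r$, $|x|\ge D_k$, and $|x|\ge D_R$, respectively. The blur, the local feature response, and the regularizer are listed below, with their sampled versions on the right:
\begin{equation}\label{eq:ops}
\begin{aligned}
(k*r)(x)&=a_k\av{k(\cdot)\,r(x-\cdot)}_{Q_k}, &\qquad (k*_hr)(x)&=a_k\av{k(\cdot)\,r(x-\cdot)}_{Q_k,h},\\
u_r(y)&=a_R\av{k^R(\cdot)\,r(\cdot-y)}_{Q_R}, & u_{r,h}(y)&=a_R\av{k^R(\cdot)\,r(\cdot-y)}_{Q_R,h},\\
R[r]&=\av{\rho(u_r)}_{Q_R}, & R_h[r]&=\av{\rho(u_{r,h})}_{Q_R,h}.
\end{aligned}
\end{equation}
The penalty $\rho:\R\to[0,\infty)$ is continuous, satisfies $\rho(0)=0$, and is $C^2$ outside a set of at most $M_\rho$ points.

\subsection{Symmetry Constraint on the Dataset}

Sample $n$ has a group $\mathsf G_n$ of $2\times2$ matrices of determinant $\pm1$, acting by $\pi_{A_n}f(x)=f(A_n^{-1}x)$. The admissible images and blur kernels form classes preserved by these actions.\footnote{For images see \cite[Appendix A.3]{tan}. For kernels this is the invertible substitution in \cite[Appendix B]{tan}.} A transformation of the dataset is a tuple $A=(A_1,\dots,A_N)$. These tuples form a subgroup $\G$ of $\prod_n\mathsf G_n$ that projects onto every factor, and $e$ denotes its identity. In \cite{tan}, $\G$ consists of the tuples with a common group index. The full product is allowed here too.

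For a dataset $r=(r_1,\dots,r_N)$ put
\[
\pi_Ar=(\pi_{A_n}r_n)_n,\qquad \|r\|^2=\frac1N\sum_n\|r_n\|_{2}^2,\qquad \bar R[r]=\frac1N\sum_nR[r_n],
\]
where $\|\cdot\|_2$ is the norm of $L^2(\R^2)$. Since $|\det A_n|=1$, each $\pi_A$ is a linear isometry. The feasible set is
\begin{equation}\label{eq:omega}
\Omega_\varepsilon=\big\{r\text{ admissible}:\ |\bar R[\pi_Ar]-\bar R[\pi_Br]|\le\varepsilon\ \text{ for all }A,B\in\G\big\}.
\end{equation}
It is invariant under $\G$, because the condition depends only on the orbit of $r$.

\subsection{Continuous and Discrete Restoration Models}

\textbf{Continuous Problem.} Fix an observed dataset $\hat r$. For $A\in\G$, the objective belonging to the transformed observations $\pi_A\hat r$ is
\begin{equation}\label{eq:J}
J^A[r]=\frac1N\sum_n\Big(\min_k\|\pi_{A_n}\hat r_n-k*r_n\|_2^2+R[r_n]\Big).
\end{equation}
Its selected minimizer over $\Omega_\varepsilon$ is denoted by $r^A=\Phi[\pi_A\hat r]$. As in \cite{tan}, minimizers are assumed to exist.

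\medskip\noindent
\textbf{Discrete Problem.} In \eqref{eq:model}, $\hat Y_n$ samples $\hat r_n$ on the $sh$-grid of $Q$, and $\tilde\Omega_\varepsilon$ consists of the samples $Y$ of the datasets $r\in\Omega_\varepsilon$ on the $h$-grid of $Q$. The kernels $K$ are the samples of $h^2k$ on the $h$-grid of $Q_k$. The array $D(K*Y_n)$ samples $k*_hr_n$ on the $sh$-grid, and $\tilde R(Y_n)=(sh)^{-2}R_h[r_n]$. The transformed arrays $\tilde\pi_AY$ and $\tilde\pi_A\hat Y$ sample $\pi_Ar$ and $\pi_A\hat r$. It is part of the model that these operations do not depend on which admissible function represents an array \cite[Appendix A.3]{tan}.

After multiplication by $(sh)^2/N$, the objective in \eqref{eq:model} for the input $\tilde\pi_A\hat Y$ becomes
\begin{equation}\label{eq:Jh}
J_h^A[r]=\frac1N\sum_n\Big(\min_k\,a\,\av{(\pi_{A_n}\hat r_n-k*_hr_n)^2}_{Q,sh}+R_h[r_n]\Big).
\end{equation}
Thus the selected continuous representation $r_h^A$ of $\tilde\Phi(\tilde\pi_A\hat Y)$ minimizes $J_h^A$ over the same set $\Omega_\varepsilon$.

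\section{Equivariance Analysis of the Restoration Operator}\label{sec:eq}

We first compare $r^A$ with $\pi_Ar^e$, and then compare each discrete minimizer with its continuous counterpart.

\subsection{Analysis in the Continuous Domain}

We need the following part of \cite[Assumption 3.1]{tan}, which is imposed there on every transformed dataset.

\begin{assumption}[Local Quadratic Growth]\label{ass:qg}
There is $\mu>0$ such that, for every $A\in\G$,
\begin{equation}\label{eq:qg}
\mu\|r-r^A\|^2\le J^A[r]-J^A[r^A]
\end{equation}
for all feasible $r$ in a neighborhood of $r^A$. This neighborhood contains $r_h^A$ and the datasets $\pi_B^{-1}r^{BA}$, $B\in\G$.
\end{assumption}

\begin{theorem}[Continuous Equivariance Error]\label{thm:cont}
Under Assumption~\ref{ass:qg}, for every $A\in\G$,
\[
\big\|\Phi[\pi_A\hat r]-\pi_A\Phi[\hat r]\big\|^2\le\varepsilon/\mu .
\]
\end{theorem}

\begin{proof}
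A change of variables gives $(\pi_{A_n}k)*(\pi_{A_n}r_n)=\pi_{A_n}(k*r_n)$. Since $\pi_{A_n}$ is an isometry and permutes the admissible kernels, $J^A[\pi_Ar]$ and $J^e[r]$ have the same fidelity terms. Hence
\begin{equation}\label{eq:near}
|J^A[\pi_Ar]-J^e[r]|=|\bar R[\pi_Ar]-\bar R[r]|\le\varepsilon\qquad(r\in\Omega_\varepsilon).
\end{equation}
Put $p=r^e$ and $q=\pi_A^{-1}r^A$. Assumption~\ref{ass:qg}, used at $r^e$ with $B=A$ and at $r^A$ with $B=A^{-1}$, gives
\[
\mu\|p-q\|^2\le J^e[q]-J^e[p],\qquad \mu\|p-q\|^2\le J^A[\pi_Ap]-J^A[\pi_Aq].
\]
Adding these and applying \eqref{eq:near} to $p$ and $q$ yields $2\mu\|p-q\|^2\le2\varepsilon$. Finally, $\|p-q\|=\|\pi_Ar^e-r^A\|$.
\end{proof}

Theorem~\ref{thm:cont} is \cite[Theorem 3.3]{tan} with $\varepsilon/\mu$ in place of $2\varepsilon/\mu$. Its proof does not use the particular form of $R$.

\subsection{Analysis in the Discrete Domain}

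Every discretization error will be bounded by the next lemma. Its proof, in Appendix~\ref{app:shift}, is the grid-shift argument described in the introduction.

\begin{lemma}[Sampling Error]\label{lem:shift}
Let $u\in C^2(\R^2)$ vanish outside a square $W$ and take values in a compact interval $I$. Let $\psi:I\to\R$ be continuous. Suppose that, outside a set of at most $M$ points, $\psi$ is $C^2$ with $|\psi'|\le L$ and $\psi''\ge-\beta$, where $\beta\ge0$. Then, for every $\tau$-grid of $W$ and every $v:\R^2\to I$,
\begin{equation}\label{eq:shift}
\big|\av{\psi(u)}_W-\av{\psi(v)}_{W,\tau}\big|
\le L\|u-v\|_\infty+\frac{\tau^2}{4}\Big((2M+1)L\|\nabla^2u\|_\infty+\beta\|\nabla u\|_\infty^2\Big).
\end{equation}
\end{lemma}

We next record the boundedness conditions of \cite[Lemma 3.5 and Theorem 3.6]{tan}. Say that $f$ has \emph{bounds} $(F,G,H)$ if $\|f\|_\infty\le F$, $\|\nabla f\|_\infty\le G$, and $\|\nabla^2f\|_\infty\le H$.

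\begin{assumption}[Uniform Bounds]\label{ass:bd}
For every $A\in\G$, the components of $\pi_A\hat r$, $r^A$, $r_h^A$, and $\pi_Ar_h^e$ have bounds $(F_1,G_1,H_1)$. Every admissible blur kernel has bounds $(F_2,G_2,H_2)$, and $k^R$ has bounds $(F_3,G_3,H_3)$. At the smooth points $z$ of $\rho$ with $|z|\le a_RF_1F_3$, we have $|\rho'(z)|\le G_\rho$ and $|\rho''(z)|\le H_\rho$.
\end{assumption}

With $b=1+a_k(F_2+G_2+H_2)$ and $P=F_1^2+G_1^2+F_1H_1$, the constants of \cite{tan} are
\begin{equation}\label{eq:const}
\begin{gathered}
C_{\rm reg}=\tfrac32(M_\rho+1)G_\rho a_R(H_3F_1+G_3G_1+F_3H_1)+\tfrac14H_\rho(a_RF_3G_1)^2,\\
C=4P+\frac{12}{\mu a}\big(a(1+s^2)b^2P+C_{\rm reg}\big),\qquad \hat C=\frac{6}{\mu a}.
\end{gathered}
\end{equation}
Substituting the bounds into Lemma~\ref{lem:shift} gives the following comparison; see Appendix~\ref{app:obj}.

\begin{lemma}[Discretization Error of the Objective]\label{lem:obj}
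Under Assumption~\ref{ass:bd}, if $A\in\G$ and the components of $r\in\Omega_\varepsilon$ have bounds $(F_1,G_1,H_1)$, then
\[
|J^A[r]-J_h^A[r]|\le\delta:=\big(a(1+s^2)b^2P+C_{\rm reg}\big)h^2 .
\]
\end{lemma}

\begin{theorem}[Discrete Equivariance Error]\label{thm:main}
Under Assumptions~\ref{ass:qg} and~\ref{ass:bd}, for every $A\in\G$,
\begin{equation}\label{eq:main}
\frac1{Nm_r^2}\sum_{n=1}^N\big\|\tilde\Phi(\tilde\pi_A\hat Y)_n-\tilde\pi_{A_n}\tilde\Phi(\hat Y)_n\big\|_F^2\le Ch^2+\tfrac12\hat C\varepsilon,
\end{equation}
where $C$ and $\hat C$ are given in \eqref{eq:const}.
\end{theorem}

\begin{proof}
By \eqref{eq:qg}, Lemma~\ref{lem:obj}, and the minimality of $r_h^A$,
\[
\mu\|r_h^A-r^A\|^2\le J^A[r_h^A]-J^A[r^A]\le J_h^A[r_h^A]-J_h^A[r^A]+2\delta\le2\delta .
\]
This holds for every $A$, including $e$. Write
\[
E:=r_h^A-\pi_Ar_h^e=(r_h^A-r^A)+(r^A-\pi_Ar^e)+\pi_A(r^e-r_h^e).
\]
Theorem~\ref{thm:cont} bounds the middle term, so $\|E\|^2\le3(2\delta+\varepsilon+2\delta)/\mu$.

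The left side of \eqref{eq:main} equals $\frac1N\sum_n\av{E_n^2}_{Q,h}$. Each $E_n$ vanishes outside $Q$ and has bounds $(2F_1,2G_1,2H_1)$. Lemma~\ref{lem:shift} with $u=v=E_n$, $\psi(z)=z^2$, $L=4F_1$, and $M=\beta=0$ therefore gives
\[
\frac1N\sum_n\av{E_n^2}_{Q,h}\le\frac{\|E\|^2}{a}+2F_1H_1h^2
\le\frac{12\delta+3\varepsilon}{\mu a}+4Ph^2=Ch^2+\tfrac12\hat C\varepsilon. \qedhere
\]
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem 3.6]{tan}, including its explicit constants. Three hypotheses made there were not needed: uniqueness of the optimal blur kernel, finiteness of the groups, and the condition on semi-discrete minimizers.

\section{Risk Analysis for Equivariant Networks}\label{sec:risk}

For completeness we deduce the empirical risk bound \cite[Theorem 4.2]{tan}. The deduction is the group averaging argument used there; see also \cite{puny}.

The additional setting is that of \cite[Assumptions 2.1--2.2 and Section 4.1]{tan}. The groups are finite and act linearly on arrays. They are assigned by a rule $\mathcal H_G$ with $\mathcal H_G(\tilde\pi_B\hat Y_n)=\mathsf G_n$ for all $B\in\mathsf G_n$. Networks act on a dataset one image at a time, and the trained standard network $\Psi^*$ agrees with $\tilde\Phi$ on every $\tilde\pi_A\hat Y$. Put $\|Y\|_{\rm pix}^2=(Nm_r^2)^{-1}\sum_n\|Y_n\|_F^2$. For ground truth $\hat X$, the empirical risk is $\EM(\Psi)=\|\hat X-\Psi(\hat Y)\|_{\rm pix}^2$. Let $\Psi_{EQ}^*$ minimize it over
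\[
\Lambda_{EQ}=\{\Psi:\ \Psi(\tilde\pi_B\hat Y_n)=\tilde\pi_B\Psi(\hat Y_n)\ \text{ for all $n$ and all }B\in\mathsf G_n\}.
\]

\begin{theorem}[Empirical Risk]\label{thm:risk}
In this setting, suppose that the hypotheses of Theorem~\ref{thm:main} hold with the same constants for every transformed dataset. Then
\[
\EM(\Psi_{EQ}^*)\le\EM(\Psi^*)+C_hh+C_\varepsilon\sqrt\varepsilon,
\]
where $C_h=2\sqrt{C\,\EM(\Psi^*)}+Ch$ and $C_\varepsilon=2\sqrt{\hat C\,\EM(\Psi^*)}+\hat C\sqrt\varepsilon$.
\end{theorem}

\begin{proof}
For an image $Z$, let $\bar\Psi(Z)$ be the mean of $\tilde\pi_B\Psi^*(\tilde\pi_B^{-1}Z)$ over $B\in\mathcal H_G(Z)$. The group is constant along the orbit of $\hat Y_n$, so reindexing the mean shows that $\bar\Psi\in\Lambda_{EQ}$. Each projection $\G\to\mathsf G_n$ is onto and has fibers of equal size. Hence, with $Z^A=\tilde\pi_A^{-1}\hat Y$,
\[
\Psi^*(\hat Y)-\bar\Psi(\hat Y)=\frac1{|\G|}\sum_{A\in\G}\big(\tilde\Phi(\tilde\pi_AZ^A)-\tilde\pi_A\tilde\Phi(Z^A)\big).
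\]
By Theorem~\ref{thm:main}, each summand has pixel norm at most $(Ch^2+\hat C\varepsilon)^{1/2}$. The triangle inequality gives
\[
\EM(\Psi_{EQ}^*)^{1/2}\le\EM(\bar\Psi)^{1/2}\le\EM(\Psi^*)^{1/2}+(Ch^2+\hat C\varepsilon)^{1/2}.
\]
Square this and use $\sqrt{x+y}\le\sqrt x+\sqrt y$ in the cross term.
\end{proof}

\section{Conclusions}

The equivariance bound of \cite{tan} follows from two comparisons of objective values. Transforming the data changes the objective by at most $\varepsilon$, and sampling changes it by $O(h^2)$. Quadratic growth turns both into squared distances between minimizers. The second comparison needs only supporting paraboloids and the periodicity of the grid, so a single estimate serves the smooth and the nonsmooth terms.

\appendix

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\begin{proof}
The function $\psi$ is $L$-Lipschitz, so replacing $v$ by $u$ costs at most $L\|u-v\|_\infty$. We may thus take $v=u$. By continuity, $u$ and its first two derivatives vanish on the boundary of $W$. We may therefore replace $u$ by its periodic extension from $W$, which is $C^2$ with the same range and bounds.

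\smallskip
1) Let $\phi$ be $\ell$-Lipschitz on $I$ with $\phi(z)+\frac\gamma2z^2$ convex, where $\gamma\ge0$. We show that
\begin{equation}\label{eq:core}
|\av{\phi(u)}_W-\av{\phi(u)}_{W,\tau}|\le\lambda\tau^2/4,\qquad
\lambda=\ell\|\nabla^2u\|_\infty+\gamma\|\nabla u\|_\infty^2 .
\end{equation}
If $c$ is a one-sided derivative of $\phi$ at $z$, then $|c|\le\ell$, and convexity gives $\phi(z')\ge\phi(z)+c(z'-z)-\frac\gamma2(z'-z)^2$ for $z'\in I$. Take $z=u(x)$ and $z'=u(x+t)$. By Taylor's formula,
\begin{equation}\label{eq:parab}
\phi(u(x+t))\ge\phi(u(x))+c\,\nabla u(x)\cdot t-\tfrac\lambda2|t|^2\qquad(t\in\R^2),
\end{equation}
where $c$ depends on $x$ but not on $t$.

Consider the shifted grid mean $S(t)=\av{\phi(u(\cdot+t))}_{W,\tau}$. It is continuous. It is $\tau\mathbb Z^2$-periodic, since a shift by one cell permutes the grid modulo the periods of $u$. Let $t_0$ maximize $S$. Averaging \eqref{eq:parab} over the grid shifted by $t_0$ gives a vector $\xi$ with
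\[
0\ge S(t_0+t)-S(t_0)\ge\xi\cdot t-\tfrac\lambda2|t|^2\qquad(t\in\R^2).
\]
Taking $t$ to be a small positive multiple of $\xi$ forces $\xi=0$. The square $[-\tau/2,\tau/2]^2$ is a full period, and $|t|^2\le\tau^2/2$ on it. Hence all values of $S$ lie in $[S(t_0)-\lambda\tau^2/4,\,S(t_0)]$. This interval contains $S(0)=\av{\phi(u)}_{W,\tau}$. It also contains the mean of $S$ over $[-\tau/2,\tau/2]^2$, which is $\av{\phi(u)}_W$ because the cells tile $W$. This proves \eqref{eq:core}.

\smallskip
2) Let $\sigma(z)=L\sum_\zeta|z-\zeta|$, where $\zeta$ runs over the exceptional points of $\psi$. Then $\sigma$ is convex and $ML$-Lipschitz. The function $\psi+\sigma+\frac\beta2z^2$ is convex too: its derivative is nondecreasing between exceptional points, and across each of them $\sigma'$ rises by $2L$ while $\psi'$ falls by at most $2L$. Apply \eqref{eq:core} to $\psi+\sigma$ with $(\ell,\gamma)=((M+1)L,\beta)$, and to $\sigma$ with $(\ell,\gamma)=(ML,0)$. Since $\psi=(\psi+\sigma)-\sigma$, adding the two bounds gives \eqref{eq:shift}.
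\end{proof}

\section{Proof of Lemma~\ref{lem:obj}}\label{app:obj}

\begin{proof}
It suffices to treat one sample. Write $r$ for $r_n$ and $f$ for $\pi_{A_n}\hat r_n$, and fix an admissible kernel $k$. We apply Lemma~\ref{lem:shift} with three choices of $\psi$.

\smallskip
1) \emph{Convolutions: $\psi(z)=z$.} Here $L=1$ and $M=\beta=0$. Bounding the Hessians of the integrands in \eqref{eq:ops} by the product rule, we obtain
\begin{align*}
\|k*r-k*_hr\|_\infty&\le\tfrac14h^2a_k(H_2F_1+2G_2G_1+F_2H_1)\le\tfrac14h^2b(F_1+2G_1+H_1),\\
\|u_r-u_{r,h}\|_\infty&\le\tfrac14h^2a_R(H_3F_1+2G_3G_1+F_3H_1).
\end{align*}

2) \emph{Fidelity: $\psi(z)=z^2$.} Take $u=f-k*r$ and $v=f-k*_hr$. Then $u$ vanishes outside $Q$, both $|u|$ and $|v|$ are at most $bF_1$, and $\|\nabla^2u\|_\infty\le bH_1$. With $L=2bF_1$, $M=\beta=0$, and $\tau=sh$,
\[
\big|\|u\|_2^2-a\av{v^2}_{Q,sh}\big|\le\tfrac12ab^2F_1\big(F_1+2G_1+(1+s^2)H_1\big)h^2\le a(1+s^2)b^2Ph^2,
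\]
where we used $2F_1G_1\le F_1^2+G_1^2$. The bound is uniform in $k$, so it also holds for the difference of the minima over $k$.

\smallskip
3) \emph{Regularizer: $\psi=\rho$.} Take $u=u_r$ and $v=u_{r,h}$. Then $u$ vanishes outside $Q_R$, and both $|u|$ and $|v|$ are at most $a_RF_1F_3$. Moreover, $\|\nabla u\|_\infty\le a_RF_3G_1$ and $\|\nabla^2u\|_\infty\le a_RF_3H_1$. With $(L,M,\beta)=(G_\rho,M_\rho,H_\rho)$ and $\tau=h$,
\begin{align*}
|R[r]-R_h[r]|&\le\tfrac14h^2\Big(G_\rho a_R\big(H_3F_1+2G_3G_1+2(M_\rho+1)F_3H_1\big)+H_\rho(a_RF_3G_1)^2\Big)\\
&\le C_{\rm reg}h^2 .
\end{align*}
Adding the bounds in 2) and 3) and averaging over $n$ proves the lemma.
\end{proof}

\begin{thebibliography}{10}

\bibitem{bonnans}
J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{celledoni}
E.~Celledoni, M.~J. Ehrhardt, C.~Etmann, B.~Owren, C.-B. Sch\"onlieb, and F.~Sherry, \emph{Equivariant neural networks for inverse problems}, Inverse Problems, 37 (2021); arXiv:2102.11504.

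\bibitem{cohen}
T.~Cohen and M.~Welling, \emph{Group equivariant convolutional networks}, in International Conference on Machine Learning, 2016.

\bibitem{cp}
R.~Cranley and T.~N.~L. Patterson, \emph{Randomization of number theoretic methods for multiple integration}, SIAM J. Numer. Anal., 13 (1976), pp.~904--914.

\bibitem{dp}
D.~Drusvyatskiy and C.~Paquette, \emph{Efficiency of minimizing compositions of convex functions and smooth maps}, Math. Program., 178 (2019); arXiv:1605.00125.

\bibitem{fu}
J.~Fu, Q.~Xie, D.~Meng, and Z.~Xu, \emph{Rotation equivariant proximal operator for deep unfolding methods in image restoration}, arXiv:2312.15701.

\bibitem{lmt}
P.~L'Ecuyer, D.~Munger, and B.~Tuffin, \emph{On the distribution of integration error by randomly-shifted lattice rules}, Electron. J. Stat., 4 (2010), doi:10.1214/10-EJS574.

\bibitem{puny}
O.~Puny et al., \emph{Frame averaging for invariant and equivariant network design}, in International Conference on Learning Representations, 2022.

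\bibitem{tan}
F.~Tan, Q.~Xie, Z.~Xu, and D.~Meng, \emph{Aligning network equivariance with data symmetry: A theoretical framework and adaptive approach for image restoration}, arXiv:2605.13744, 2026.

\bibitem{xie}
Q.~Xie, Q.~Zhao, Z.~Xu, and D.~Meng, \emph{Fourier series expansion based filter parametrization for equivariant convolutions}, IEEE Trans. Pattern Anal. Mach. Intell., 45 (2023); arXiv:2107.14519.

\end{thebibliography}

\end{document}
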